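\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cs}{c_\star}
\newcommand{\score}{\mathsf{score}}

\title{The Price of Confidence Amplification in Private Hypothesis Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \emph{hypothesis selection}, a learner sees samples from an unknown distribution and must return a member of a given class that is nearly closest to it in total variation. Aliakbarpour, Shi, Stevens and Wang gave a nearly-linear time private algorithm with approximation factor $3$, at a cost polynomial in $1/\beta$ for failure probability $\beta$. They set aside amplification by repetition, since selecting among the repetitions raises the factor to $9$.

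We show that the true price of amplifying a small constant failure probability is a factor of
\[\cs=\frac{5+4\sqrt2}{7}=1.5224\ldots,\]
so that $3$ becomes $4.567\ldots$ rather than $9$. Any proper learner with factor $\alpha$ and failure probability $\beta_0\le 1/8$ can be turned into one with factor $(1+8\beta_0)\cs\alpha$ and failure probability $\beta$, using $O(\log(1/\beta)/\beta_0)$ runs. The procedure preserves pure differential privacy, and is efficient given sample and density access to the outputs. Conversely, there are classes that can be properly learned (non-privately) with factor $3$ from a constant number of samples, but for which a twelvefold decrease in the failure probability takes unboundedly many samples at every fixed factor below $3\cs$. For rules that return one of the repetitions, we also show that $9$ can be beaten exactly when $\beta_0<1/2$, and that for $\beta_0=1/3$ the best factor lies between $6$ and $6.182$.
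\end{abstract}

\tableofcontents

\section{Introduction}

Many estimation tasks end with a choice among candidate distributions, none of which is exactly right. \emph{Hypothesis selection} formalizes this choice. We are given a class $\HH$ and samples from an unknown $P$, and we want an $H\in\HH$ whose distance to $P$ is at most about $\alpha$ times the smallest possible. For a class of size $n$, the factor $\alpha=3$ is attainable with $O(\log n)$ samples \cite{Yat85,DL01}, even under differential privacy \cite{AAK21}. No smaller factor is possible with a sample size independent of the domain \cite{BKM19,AACS26}.

Aliakbarpour, Shi, Stevens and Wang \cite{ASSW25} obtained factor $3$ privately in nearly-linear time. Their sample size grows as $\beta^{-2}$ and their running time as $\beta^{-4}$, where $\beta$ is the failure probability, and they ask for a logarithmic dependence. The usual remedy is to run an algorithm $O(\log(1/\beta))$ times and keep a good output. They point out that this last step is a second instance of hypothesis selection, and so expect it to raise the factor to at least $9$. The same obstacle is described in \cite{ABS24,AACS26,AACSSZ26}.

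The second instance is a special one, however: \emph{most} of its candidates are good. The lower bound of $3$ does not cover this case. This leaves a basic question: \emph{how much of the approximation factor must a proper learner give up in exchange for high confidence?} We answer it for learners whose initial failure probability is a small constant. Some loss is unavoidable, and the optimal loss is $\cs=(5+4\sqrt2)/7$.

\paragraph{Applications:} Our amplifier looks only at the outputs of the learner. It therefore applies equally to algorithms for finite classes, such as that of \cite{ASSW25}, and to proper learners for parametric families that never enumerate a cover.

\subsection{Problem setup}

All distributions have densities with respect to a common measure. We write $\TV$ for total variation distance and $\OPT=\inf_{H\in\HH}\TV(H,P)$. The class $\HH$ may be infinite.

\begin{definition}[Proper learner]
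An \emph{$(\alpha,\beta,\sigma)$-proper learner} for $\HH$ takes i.i.d.\ samples from an arbitrary $P$ and returns $\hat H\in\HH$ such that $\TV(\hat H,P)\le\alpha\cdot\OPT+\sigma$ with probability at least $1-\beta$.
\end{definition}

Independent runs of a learner are i.i.d.\ draws from a law $Q$ over hypotheses. The next definition describes a rule that picks one of them.

\begin{definition}[Aggregator]
A \emph{$(c,\beta,\sigma)$-aggregator for confidence $\rho$} takes $k$ hypotheses drawn i.i.d.\ from an unknown law $Q$, together with $s$ fresh samples from $P$, and returns one of the $k$ hypotheses. The numbers $k$ and $s$ do not depend on the domain. For every $r$ with $\Pr_{H\sim Q}[\TV(H,P)\le r]\ge\rho$, the output must be within $cr+\sigma$ of $P$ with probability at least $1-\beta$.
\end{definition}

Such an aggregator turns any $(\alpha,1-\rho,\sigma)$-proper learner into a $(c\alpha,\beta,(c+1)\sigma)$-proper learner.

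Our lower bounds place no limit on computation. For running times, we assume that the aggregator can sample from its $k$ hypotheses and evaluate their densities, as in \cite{AACS26,AACSSZ26}. Density evaluation is stronger than the density comparisons used in \cite{ASSW25}. We charge polynomial time for a linear program, as is appropriate for densities of bounded bit length.

\subsection{Our results}

Our first result is a lower bound against every form of amplification, whether or not it is based on repetition.

\begin{theorem}[Informal version of Theorem~\ref{thm:class}]
For all $\eta,\beta_0\in(0,1)$, there are classes of arbitrarily large size $n$ with the following properties. They have a (non-private) proper learner with factor $3$ and failure probability $\beta_0$ whose sample size does not depend on $n$. Every proper learner with factor $3\cs-\eta$, failure probability $\beta_0/12$ and a small enough constant additive error needs $\Omega(\log n)$ samples.
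\end{theorem}

Since $O(\log n)$ samples suffice to learn any class of size $n$ from scratch, having the first learner is of no help below the factor $3\cs$. Our second result matches this constant.

\begin{theorem}[Informal version of Theorem~\ref{thm:amplify}(b)]
For $\beta_0\le1/8$, there is an $\eps$-differentially private aggregator for confidence $1-\beta_0$ with factor $(1+8\beta_0)\cs$. It takes $k=O(\log(2/\beta)/\beta_0)$ hypotheses and $O\bigl((\sigma^{-2}+(\sigma\eps)^{-1})\log(k/\beta)\bigr)$ samples, and runs in time $\mathrm{poly}(k,1/\sigma,1/\eps)$.
\end{theorem}

We also treat every $\beta_0<1/2$. Let $\kappa=6-4\sqrt2$, and define
\begin{equation}\label{eq:c}
c(\rho)=\begin{cases}2/\rho-1&\text{if }1/2\le\rho\le2-\sqrt2,\\ \rho/(\rho-\kappa)&\text{if }2-\sqrt2\le\rho\le1.\end{cases}
\end{equation}
This function is $8$-Lipschitz and decreases strictly from $c(1/2)=3$ to $c(1)=\cs$. Theorem~\ref{thm:amplify}(a) gives private aggregators for every factor above $c(1-\beta_0)$. Their sample size is polylogarithmic in $1/\beta$, but their running time is not. Theorem~\ref{thm:agg} gives a lower bound for aggregators at $\beta_0=1/N$ that matches up to $O(N^{-2})$. Table~\ref{tbl} lists some values.

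\begin{table}[ht]
\caption{Factor obtained by applying an aggregator to a learner with factor $3$}
\label{tbl}
\centering
\begin{tabular}{cccc}
\toprule
\textbf{Initial failure $\beta_0$}&\textbf{Selecting twice}&\textbf{Upper bound}&\textbf{Lower bound}\\
\midrule
$1/2$&$9$&$9$ (selecting twice)&$9$\\
$1/3$&$9$&$6.182$&$6$\\
$1/5$&$9$&$5.254$&$5.25$\\
$1/10$&$9$&$4.849$&$4.846$\\
$\to0$&$9$&$\to3\cs=4.5672\ldots$&$\to3\cs$\\
\bottomrule
\end{tabular}
\end{table}

For a constant failure probability, the main theorem of \cite{ASSW25} gives an $\eps$-differentially private proper learner with factor $3$ that uses $O(\log^3n/(\sigma^2\eps))$ samples and $\tilde O(n/(\sigma^3\eps))$ time. Taking $\beta_0=5\cdot10^{-5}$ gives the following.

\begin{corollary}
Suppose that the queries of \cite{ASSW25} are available, along with sample and density access to the hypotheses. Every class of size $n\ge 2$ has an $\eps$-differentially private $(4.57,\beta,\sigma)$-proper learner that uses $O(\log^3n\log(2/\beta)/(\sigma^2\eps))$ samples and runs in time $\tilde O(n\log(2/\beta)/(\sigma^3\eps))+\mathrm{poly}(\log(2/\beta),1/\sigma,1/\eps)$.
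\end{corollary}

No general amplification theorem can replace $4.57$ by $4.56$. Our lower bounds concern amplification only. They do not rule out a direct private algorithm for finite classes with factor $3$ and logarithmic dependence on $1/\beta$.

\paragraph{Open directions:} \emph{\textbf{i)}} Our bounds for a fixed $\beta_0\in(0,1/2)$ do not meet. Is $6$ the right value at $\beta_0=1/3$? \emph{\textbf{ii)}} Can the factor $\cs$ be reached with density comparisons in place of density values?

\paragraph{Significance of properness:} The loss comes from having to return a member of the class. If mixtures are allowed, the average of the hypotheses kept by the trimming step of Algorithm~\ref{alg:amplify} loses only a factor of $1+8\beta_0$, by convexity and \eqref{eq:trim}.

\subsection{Related work}

Nemirovsky and Yudin \cite{NY83} amplify confidence in any metric space, at a factor of $3$, by returning the output with the smallest median distance to the others. Hsu and Sabato \cite{HS16} and Minsker \cite{Min15} study the constants of such rules in metric and normed spaces. These rules use no fresh samples. Our trimming step is a variant of the rule of \cite{NY83}.

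Private hypothesis selection was introduced by Bun, Kamath, Steinke and Wu \cite{BKSW19}. Like that work and \cite{AAK21}, we apply the exponential mechanism to a score of low sensitivity.

Without privacy, Zou \cite{Zou26} and Aamand et al.\ \cite{AACSSZ26} recently obtained factor $3$ for finite classes in time $O(n\log(n/\beta)/\sigma^2)$. Their algorithms avoid amplification and do not determine its cost. They, and Kale, Shaeiri and Talwar \cite{KST26}, use test functions whose weighted sum vanishes at every point. Our tests share this property, though they come from a linear program and not from weighted quantiles. The use of convex duality to produce test functions goes back to Bousquet, Kane and Moran \cite{BKM19}.

Our lower bounds borrow two devices. The first is to hide a shift of $P$ behind rare spikes and sinks. It comes from the factor-$3$ lower bounds of \cite{BKM19,AACS26}, and the first row of Table~\ref{tbl} is essentially their result. The second is to give a hypothesis a small identifying atom that an adversary can erase. It comes from Ben-David, Bie, Kamath and Lechner \cite{BBKL23}.

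\section{Preliminaries}

\subsection{Notation and basic concepts}

We write $[k]=\{1,\dots,k\}$, $x_+=\max\{x,0\}$ and $x_-=(-x)_+$. A distribution and its density share a symbol, so $\TV(P,H)=\frac12\int|P-H|=\int(P-H)_+$. The empirical distribution of a sample from $P$ is $\hat P$.

\subsection{Background: minimum distance estimate}

The Scheff\'e set of $G$ and $G'$ is $S=\{G>G'\}$, and it satisfies $\TV(G,G')=G(S)-G'(S)$. Let $\CC$ be a finite set of hypotheses, and let $\mathcal T$ be a finite family of sets containing all their Scheff\'e sets. Put $W(G)=\max_{T\in\mathcal T}|G(T)-\hat P(T)|$. If $|\hat P(T)-P(T)|\le\zeta$ for all $T\in\mathcal T$, then for $G,G'\in\CC$,
\begin{equation}\label{eq:mde}
W(G)\le\TV(G,P)+\zeta\qquad\text{and}\qquad\TV(G,G')\le W(G)+W(G').
\end{equation}
Hence a minimizer $\hat G$ of $W$ has $\TV(\hat G,P)\le3\TV(G,P)+2\zeta$ for every $G\in\CC$ \cite{Yat85,DL01}.

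\subsection{Background: differential privacy}

An algorithm is \emph{$\eps$-differentially private} ($\eps$-DP) if replacing one sample changes the probability of any set of outputs by a factor of at most $e^\eps$ \cite{DMNS06}. A statistic has \emph{sensitivity} $\Delta$ if such a replacement changes it by at most $\Delta$.

\begin{fact}[Exponential mechanism \cite{MT07}]\label{fact:em}
Given $k$ scores of sensitivity $\Delta$, choose $j$ with probability proportional to $\exp(-\eps\,\score(j)/(2\Delta))$. This is $\eps$-DP. With probability at least $1-\beta$, the chosen score exceeds the smallest by at most $(2\Delta/\eps)\ln(k/\beta)$.
\end{fact}

\section{Lower Bounds for Amplification}

\subsection{Overview of our construction}

We use $N$ hypotheses, each of which perturbs a base distribution $U$ on its own random region. The distribution $P$ singles out one hypothesis $H_j$. It applies the same perturbation exactly where $H_j$ does not, and then cancels it on average with rare spikes and sinks. A small sample from $P$ looks like a sample from $U$, so it does not reveal $j$.

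Suppose each hypothesis leaves a fraction $u$ of the domain unperturbed, independently of the others. Up to scale, $H_j$ is then at distance $1+u$ from $P$, and every other hypothesis is at distance $1+u-2u(1-u)$. The ratio is largest at $u=\sqrt2-1$, where it equals $\cs$.

\paragraph{From aggregators to all learners:} To make $\OPT$ small, we add one hypothesis close to each hard distribution. This creates two difficulties. The enlarged class must be learnable with factor $3$ from few samples for \emph{every} $P$, and the added hypotheses must not give the learner a safe output. We solve the first by attaching an identifying atom, called a \emph{flag}, to each added hypothesis. We solve the second by pairing the indices and making partners negatively correlated.

\subsection{Statements}

\begin{theorem}\label{thm:agg}
Let $N\ge2$ be an integer, let $\rho=1-1/N$, and let
\[c_N=\max_{u\in\{1/N,\dots,(N-1)/N\}}\ \frac{1+u}{1+u-2u(1-u)/\rho}.\]
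For every $c<c_N$ there is $\sigma>0$ such that no $(c,\beta,\sigma)$-aggregator for confidence $\rho$ exists with $\beta<1/N$.
\end{theorem}

We have $c_2=3$, $c_3=2$, $c_5=7/4$ and $c_{10}=21/13$. The smooth function $2u(1-u)/(1+u)$ attains its maximum $\kappa$ at $u=\sqrt2-1$. Therefore $c_N=c(1-1/N)-O(N^{-2})$, and $c_N\to\cs$.

\begin{theorem}\label{thm:class}
For every $\eta\in(0,1)$ there is $\sigma_0>0$ such that the following holds. Let $\beta_0\in(0,1)$, let $N=2\lceil2/\beta_0\rceil$, and let $M\ge1$ be an integer. There is a class $\HH$ of $N(M+1)$ distributions on a finite domain such that:
\begin{enumerate}
\item[(a)] For every $\sigma\in(0,1)$, $\HH$ has a $(3,\beta_0,\sigma)$-proper learner that uses $O(\sigma^{-2}\log(2/(\beta_0\sigma)))$ samples.
\item[(b)] Every $(3\cs-\eta,\beta_0/12,\sigma_0)$-proper learner for $\HH$ uses more than $\log_2(M/N^2)$ samples.
\end{enumerate}
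\end{theorem}

\paragraph{Proof sketch:} Section~\ref{sec:agg} defines the hard distributions and proves Theorem~\ref{thm:agg}. Section~\ref{sec:classdef} adds the flagged hypotheses and computes their distances. Sections~\ref{sec:hard} and~\ref{sec:easy} prove parts (b) and (a) of Theorem~\ref{thm:class}.

\section{Proof of the Lower Bound for Aggregators}\label{sec:agg}

Fix $\delta\in(0,1/4)$ and let $\Theta=[N]\times[M]$. Let $U$ be the law of a triple $(b,\omega,\xi)$ with the following independent parts:
\begin{itemize}
\item a uniform sign $b\in\{\pm1\}$;
\item a vector $\omega\in\{0,1\}^N$ with $\Pr[\omega_j=0]=u$ for all $j$, whose joint law we choose later;
\item independent bits $\xi_\theta$ for $\theta\in\Theta$, each equal to $1$ with probability $\delta$.
\end{itemize}
Write $v=1-u$ and $f_{ij}=\Pr[\omega_i=0,\omega_j=1]$, so that $f_{ij}=f_{ji}$ and $f_{jj}=0$. For $j\in[N]$ and $\theta=(j,\ell)\in\Theta$, define probability densities with respect to $U$ by
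\[H_j=1+\delta b\,\omega_j,\qquad P_\theta=1+b\,(1-\omega_j)(\delta-\xi_\theta).\]

\begin{lemma}\label{lem:dist}
We have $\TV(H_i,H_j)=\delta f_{ij}$. For $\theta=(j,\ell)$,
\[\TV(P_\theta,H_i)=\tfrac\delta2\bigl(v+2(1-\delta)(u-f_{ij})\bigr)=\tfrac\delta2(1+u-2f_{ij})+O(\delta^2).\]
\end{lemma}

\begin{proof}
The first claim follows from $|H_i-H_j|=\delta|\omega_i-\omega_j|$. For the second, $|P_\theta-H_i|=|(1-\omega_j)(\delta-\xi_\theta)-\delta\omega_i|$. Given $\omega$, its mean is $\delta$ if $\omega_i=1$, is $2\delta(1-\delta)$ if $\omega_i=\omega_j=0$, and is $0$ otherwise. The first two events have probabilities $v$ and $u-f_{ij}$.
\end{proof}

\begin{lemma}\label{lem:hide}
Consider a randomized algorithm that takes $s$ samples and returns an index in $[N]$. For some $\theta=(j,\ell)$, on samples from $P_\theta$ it returns $j$ with probability at least $\frac1N-\frac12\sqrt{2^s/M}$.
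\end{lemma}

\begin{proof}
On samples from $U$, some $j$ is returned with probability at least $1/N$. The quantity $\E_U[P_{(j,\ell)}P_{(j,\ell')}]$ equals $1$ for $\ell\ne\ell'$, and equals $1+u\delta(1-\delta)\le2$ for $\ell=\ell'$. So the mixture $\frac1M\sum_\ell P_{(j,\ell)}^{\otimes s}$ has $\chi^2$-divergence at most $2^s/M$ from $U^{\otimes s}$. Its total variation distance from $U^{\otimes s}$ is then at most $\frac12\sqrt{2^s/M}$. Averaging over $\ell$ gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:agg}]
Let $u$ attain $c_N$, and let $\omega$ be uniform among the vectors with exactly $uN$ zeros. Then $f_{ij}=uv/\rho$ for $i\ne j$. By Lemma~\ref{lem:dist}, $P_{(j,\ell)}$ is at some distance $R$ from $H_j$ and at a common distance $r$ from all other $H_i$, and $R/r\to c_N$ as $\delta\to0$. Fix $\delta$ with $R>cr$, and put $\sigma=(R-cr)/2$.

Let $Q$ be uniform on $H_1,\dots,H_N$. It does not depend on $\theta$, and it puts mass $\rho$ within distance $r$ of each $P_\theta$. An aggregator fails on $P_{(j,\ell)}$ when it returns $H_j$. By Lemma~\ref{lem:hide} with $M$ large, this has probability greater than $\beta$ for some $(j,\ell)$.
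\end{proof}

\section{Proof of the Lower Bound for All Learners}

\subsection{The class}\label{sec:classdef}

Set $u=\sqrt2-1$. Split $[N]$ into pairs, and write $\bar\jmath$ for the partner of $j$. The pairs $(\omega_j,\omega_{\bar\jmath})$ are independent, and take the values $00,01,10,11$ with probabilities $u-\frac13,\frac13,\frac13,v-\frac13$. Thus $f_{j\bar\jmath}=1/3$, and $f_{ij}=uv<1/3$ for $i\notin\{j,\bar\jmath\}$.

In this section, $\approx$ denotes equality up to an additive $O(\delta^2)$ with an absolute constant, and $\delta$ is below a sufficiently small absolute constant. For $\theta=(j,\ell)$ and $i\notin\{j,\bar\jmath\}$, put
\begin{align*}
R&=\TV(P_\theta,H_j)\approx\tfrac\delta2(1+u)=(0.707\ldots)\delta,\\
r&=\TV(P_\theta,H_i)\approx\tfrac\delta2(1+u-2uv)=(0.464\ldots)\delta,\\
d&=\TV(H_i,H_j)=\delta uv=(0.242\ldots)\delta.
\end{align*}
Lemma~\ref{lem:dist} also gives $R\le r+d$ and $\TV(P_\theta,H_{\bar\jmath})<r$.

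Add a new point $*_\theta$, the flag, to the domain for each $\theta$. Let $\tau=r/3$, and define $\gamma$ by $\tau=\gamma u\delta/2$. Then $0.74<\gamma<0.75$. The set $Y_\theta=\{b=-1,\ \omega_j=0,\ \xi_\theta=1\}$ has $U$-mass $u\delta/2$. Obtain $F_\theta$ from $P_\theta$ by lowering the density by $\gamma$ on $Y_\theta$ and placing the freed mass $\tau$ on $*_\theta$. Our class is
\[\HH=\{H_j:j\in[N]\}\cup\{F_\theta:\theta\in\Theta\}.\]
We call the $H_j$ \emph{plain} and the $F_\theta$ \emph{flagged}.

If we delete the flag of $F_\theta$ and average its density over $\xi_\theta$, we get
\[\bar F_j=1-\gamma\delta\,\one[b=-1,\ \omega_j=0],\]
which does not depend on $\ell$. We regard $\bar F_j$ as zero on all flags, and put $\Lambda(G,j)=\int(G-\bar F_j)_+$, where the integral includes the flags.

\begin{lemma}\label{lem:flag}
Let $\theta=(j,\ell)$ and $\theta'=(i,\ell')$ be distinct. Then:
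\begin{enumerate}
\item[(i)] $\TV(F_\theta,H)=\TV(P_\theta,H)$ for every plain $H$.
\item[(ii)] $\TV(F_\theta,F_{\theta'})\approx\TV(P_\theta,F_{\theta'})\approx\delta(u+f_{ij})$. Both distances exceed $R$ when $i=\bar\jmath$.
\item[(iii)] $\Lambda(H_j,j)=\delta v/2+\tau$ and $\Lambda(F_{\theta'},j)\approx\delta(u+\gamma f_{ij}/2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) On $Y_\theta$ we have $F_\theta=2-\delta-\gamma\ge1\ge H$. So moving mass to the flag does not change $\int(P_\theta-H)_+$.

(ii) Split the $L_1$ distance according to $(\xi_\theta,\xi_{\theta'})$. Up to $O(\delta^2)$, the value $(0,0)$ contributes $2\delta f_{ij}$, and $(1,1)$ contributes nothing. The value $(1,0)$ and the flag $*_\theta$ together contribute $u\delta$, for both $P_\theta$ and $F_\theta$. So do the value $(0,1)$ and the flag $*_{\theta'}$. The last claim holds because $u+1/3>0.74$.

(iii) $H_j$ exceeds $\bar F_j$ by $\delta$ on $\{b=1,\omega_j=1\}$, by $\gamma\delta$ on $\{b=-1,\omega_j=0\}$, and nowhere else. For $F_{\theta'}$, the flag and $Y_{\theta'}$ together contribute $u\delta/2$, up to $O(\delta^2)$. The rest of $\{\xi_{\theta'}=1\}$ contributes $O(\delta^2)$. On $\{\xi_{\theta'}=0\}$, the excess is $\delta$ on $\{b=1,\omega_i=0\}$, is $\gamma\delta$ on $\{b=-1,\omega_i=1,\omega_j=0\}$, and is not positive elsewhere.
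\end{proof}

\subsection{High confidence needs many samples}\label{sec:hard}

\begin{proof}[Proof of Theorem~\ref{thm:class}(b)]
As $\delta\to0$ we have $R/\tau\to3\cs$. Fix $\delta$, depending only on $\eta$, with $R\ge(3\cs-\eta/2)\tau$, and put $\sigma_0=\eta\tau/4$. For $P=P_\theta$ we have $\OPT\le\TV(P_\theta,F_\theta)=\tau$. So any output at distance at least $R$ from $P_\theta$ is a failure.

Label $H_j$ and each $F_{(\bar\jmath,\ell')}$ with $j$. Every member of $\HH$ receives one label. By Lemma~\ref{lem:flag}(ii), a hypothesis with label $j$ is at distance at least $R$ from every $P_{(j,\ell)}$. Apply Lemma~\ref{lem:hide} to the label of the learner's output. If $2^s\le M/N^2$, the learner fails on some $P_\theta$ with probability at least $1/(2N)$. This exceeds $\beta_0/12$, since $N<6/\beta_0$.
\end{proof}

\subsection{Constant confidence needs few samples}\label{sec:easy}

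Let $\zeta=\sigma/3$. The learner proceeds as follows.
\begin{enumerate}
\item Draw $\lceil\zeta^{-1}\ln(4/\beta_0)\rceil$ samples. Let $\CC$ consist of the plain hypotheses and of every $F_\theta$ whose flag was seen.
\item Let $\mathcal T$ consist of the Scheff\'e sets of $\CC$ and the sets $\{G>\bar F_j\}$ for $G\in\CC$ and $j\in[N]$. Use fresh samples to estimate $P$ on all of $\mathcal T$ to within $\zeta$, with failure probability $\beta_0/4$. Compute $W$ on $\CC$.
\item Say that a plain $G$ \emph{passes} if $W(G)<d/2$, and a flagged $G\in\CC$ passes if $W(G)<r/2$. If some hypothesis passes, return a minimizer $\hat G$ of $W$. Otherwise return $H_i$ for a uniformly random $i\in[N]$.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:class}(a)]
The sample bound follows from Hoeffding's inequality and $|\mathcal T|\le2|\CC|^2$.

Fix any $P$. Let $G^*$ be a closest member of $\HH$, either $H_j$ or $F_\theta$ with $\theta=(j,\ell)$, and let $t=\OPT+\zeta$. With probability at least $1-\beta_0/4-\beta_0/4-2/N\ge1-\beta_0$, the following three events occur:
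\begin{itemize}
\item if $G^*=F_\theta$ and $P(*_\theta)>\zeta$, then $G^*\in\CC$;
\item all estimates are within $\zeta$;
\item the random index $i$ lies outside $\{j,\bar\jmath\}$.
\end{itemize}
We show that the output is then within $3t=3\,\OPT+\sigma$ of $P$.

\paragraph{The optimum is a candidate:} Suppose $G^*\in\CC$. If $\hat G$ is returned, the claim follows from \eqref{eq:mde}. Otherwise $G^*$ does not pass. By Lemma~\ref{lem:flag}(i), its threshold is exactly $\TV(G^*,H_i)/2$. So $\TV(G^*,H_i)\le2W(G^*)\le2t$, and the claim follows from the triangle inequality.

\paragraph{The optimum is hidden:} Suppose $G^*=F_\theta\notin\CC$. Then $P(*_\theta)\le\zeta$, and hence $t\ge\tau$. No $G\in\CC$ has mass on $*_\theta$. Using $(P-G)_+\le(P-F_\theta)_++(F_\theta-G)_+$ away from $*_\theta$, we get
\[\TV(P,G)\le\zeta+\OPT+\bigl(\TV(F_\theta,G)-\tau\bigr).\]
It therefore suffices to prove that the output $G$ satisfies
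\begin{equation}\label{eq:goal}
\TV(F_\theta,G)\le\tau+2t.
\end{equation}
For $G\in\CC$, the set $T=\{G>\bar F_j\}$ does not depend on $\xi_\theta$ and does not contain $*_\theta$. So $F_\theta(T)=\bar F_j(T)$, and
\begin{equation}\label{eq:coarse}
\Lambda(G,j)=G(T)-F_\theta(T)\le W(G)+t.
\end{equation}
We verify \eqref{eq:goal} in four cases.
\begin{enumerate}
\item \emph{$G$ is plain and $G\ne H_j$.} Then $\TV(F_\theta,G)\le r=3\tau\le\tau+2t$.

\item \emph{$G=F_{(i',\ell')}$ passes.} Write $f=f_{i'j}\le1/3$. By \eqref{eq:coarse} and Lemma~\ref{lem:flag}(iii),
\[\tau+2t\ge2\Lambda(G,j)-2\tau\approx\delta(2u+\gamma f-\gamma u)=\delta(u+f)+\delta(1-\gamma)(u-f).\]
The last term is at least $\delta/50$. So \eqref{eq:goal} follows from Lemma~\ref{lem:flag}(ii).

\item \emph{$G=H_j$ passes.} By \eqref{eq:coarse} and $v>u$,
\[\tau+2t\ge3\tau+\delta v-d=r+\delta v^2\ge r+d\ge R=\TV(F_\theta,H_j).\]

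\item \emph{$G=\hat G=H_j$ is returned but does not pass.} Since $H_j$ minimizes $W$, no plain hypothesis passes, so some flagged $G'$ does. By \eqref{eq:mde}, $\TV(G',H_j)\le2W(G')<r$. By Lemma~\ref{lem:flag}(i), $G'$ must have the form $F_{(\bar\jmath,\ell')}$. Case~2 applied to $G'$ and Lemma~\ref{lem:flag}(ii) give $\tau+2t\ge\TV(F_\theta,G')\ge R$.
\end{enumerate}
A random output falls under Case~1. If a flagged $\hat G$ is returned, then it passes, because it minimizes $W$ and $d<r$. So the four cases cover every output.
\end{proof}

\section{Private Amplification Algorithm}

\subsection{Overview of our algorithm}

When nearly all the outputs $H_1,\dots,H_k$ are good, there is no need to compete with the best one. It is enough to compete with their \emph{average} distance to $P$, once the distant ones have been trimmed.

\paragraph{Linear tests:} The excess $\TV(H_j,P)-\frac{\cs}{k}\sum_i\TV(H_i,P)$ cannot be estimated from few samples. We bound it from above by an affine function of $P$, which can. We choose these $k$ functions so that their average is never positive. One of them then certifies a valid output, and the exponential mechanism finds it. The existence of the tests is dual to a decoupling inequality for real random variables, which is where $\cs$ arises.

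\paragraph{Larger failure probabilities:} If only a fraction $\rho$ of the outputs is good, we compete with the average over the unknown good set. Let $m=\lceil\rho k\rceil$. An \emph{assignment} $\Gamma=(\Gamma_1,\dots,\Gamma_k)$ gives each $j$ a set $\Gamma_j\subseteq[k]$ of size $m$. Consider the Markov chain that moves from $j$ to a uniform element of $\Gamma_j$, and fix a stationary distribution $\pi^\Gamma$ of it. We balance the tests with respect to $\pi^\Gamma$.

\begin{lemma}\label{lem:tests}
Let $\rho\in[1/2,1]$, and let $\Gamma$ be an assignment. There are Borel functions $A_j^\Gamma,B_j^\Gamma$ of $h\in[0,\infty)^k$ such that, for all $h$, $j$ and $p\in\mathbb R$,
\begin{equation}\label{eq:major}
|h_j-p|-\frac{c(\rho)}m\sum_{i\in\Gamma_j}|h_i-p|\le A_j^\Gamma(h)+B_j^\Gamma(h)\,p.
\end{equation}
Moreover, $\sum_j\pi_j^\Gamma A_j^\Gamma\le0$, $\ \sum_j\pi_j^\Gamma B_j^\Gamma=0$, $\ |B_j^\Gamma|\le2$, and $|A_j^\Gamma|\le5\max_ih_i$. Their values at a given $h$ can be found by solving $k$ linear programs with $O(k^2)$ constraints.
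\end{lemma}

We prove this lemma in Section~\ref{sec:tests}. Let $h(x)=(H_1(x),\dots,H_k(x))$. For any probability measure $\nu$ on the domain, define
\[L_j^\Gamma(\nu)=\frac12\int A_j^\Gamma(h(x))\,dx+\frac12\,\E_{x\sim\nu}\bigl[B_j^\Gamma(h(x))\bigr].\]
For $\rho=1$ there is only one assignment, and so there are only $k$ tests.

\subsection{Algorithm}

\begin{algorithm}[ht]
\caption{Private aggregation}\label{alg:amplify}
\begin{algorithmic}[1]
\Procedure{Select}{$\rho;\ H_1,\dots,H_k$}
\State $\hat P\gets$ the empirical distribution of $s$ fresh samples from $P$
\State $\score(j)\gets\max_{S\subseteq[k],\,|S|=\lceil\rho k\rceil}\ \min_{\Gamma:\,\Gamma_j=S}\ L_j^\Gamma(\hat P)$ for every $j\in[k]$
\State \Return $H_j$ with probability proportional to $\exp(-\eps s\cdot\score(j)/4)$
\EndProcedure
\Procedure{Trim-And-Select}{$H_1,\dots,H_k$}
\State $R_j\gets$ the least radius of a ball around $H_j$ that holds more than $k/2$ of the $H_i$
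\State keep the $\lceil k/2\rceil$ hypotheses with the smallest $R_j$
\State \Return \Call{Select}{$1$; the kept hypotheses}
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:amplify}
Let $\eps,\beta,\sigma\in(0,1)$ and $\beta_0\in(0,1/2)$.
\begin{enumerate}
\item[(a)] Let $0<\eta\le4-8\beta_0$ and $\rho=1-\beta_0-\eta/8$. Then \textsc{Select} is a $(c(1-\beta_0)+\eta,\beta,\sigma)$-aggregator for confidence $1-\beta_0$, with $k=O(\eta^{-2}\log(2/\beta))$ and $s=O(k^2/\sigma^2+k/(\sigma\eps))$.
\item[(b)] Let $\beta_0\le1/8$. Then \textsc{Trim-And-Select} is a $((1+8\beta_0)\cs,\beta,\sigma)$-aggregator for confidence $1-\beta_0$, with $k=O(\log(2/\beta)/\beta_0)$ and $s=O\bigl((\sigma^{-2}+(\sigma\eps)^{-1})\log(k/\beta)\bigr)$. Given sample and density access to its inputs, it can be implemented in time $\mathrm{poly}(k,1/\sigma,1/\eps)$.
\end{enumerate}
Both procedures are $\eps$-DP in their $s$ samples. If their inputs come from runs of an $\eps$-DP learner on disjoint batches of further samples, the whole computation is $\eps$-DP.
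\end{theorem}

\paragraph{Proof sketch:} Section~\ref{sec:privacy} proves privacy. Section~\ref{sec:correct} proves correctness, assuming that integrals of the known hypotheses are computed exactly. Section~\ref{sec:time} replaces these integrals by estimates and bounds the running time.

\section{Proof of Privacy of Algorithm~\ref{alg:amplify}}\label{sec:privacy}

Fix the input hypotheses. Since $|B_j^\Gamma|\le2$, each $L_j^\Gamma(\hat P)$ has sensitivity $2/s$. Maxima and minima preserve this bound, so \textsc{Select} is $\eps$-DP by Fact~\ref{fact:em}. Trimming does not read the samples.

Now consider the whole computation, and replace one sample. If it belongs to \textsc{Select}, the previous paragraph applies conditionally on the inputs. Otherwise it belongs to a single run of the learner, and everything else is post-processing of that run's output. \qed

\section{Proof of Correctness of Algorithm~\ref{alg:amplify}}\label{sec:correct}

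\subsection{Selection competes with the average}

\begin{lemma}\label{lem:select}
Let $\rho\in[1/2,1]$, $m=\lceil\rho k\rceil$ and $T=k\binom km^k$. Suppose that
\[s\ge\frac{8\ln(2T/\beta)}{\sigma^2}+\frac{8\ln(2k/\beta)}{\sigma\eps}.\]
With probability at least $1-\beta$, the output $H_j$ of \textsc{Select} satisfies
\[\TV(H_j,P)\le c(\rho)\cdot\min_{|S|=m}\frac1m\sum_{i\in S}\TV(H_i,P)+\sigma.\]
\end{lemma}

\begin{proof}
We first show that some score is at most $0$. Otherwise, for each $j$, let $\Gamma_j$ be a set that attains the maximum in $\score(j)$. The resulting assignment has $L_j^\Gamma(\hat P)>0$ for all $j$. But Lemma~\ref{lem:tests} gives $\sum_j\pi_j^\Gamma L_j^\Gamma(\hat P)\le0$, a contradiction. By Fact~\ref{fact:em}, the output therefore has $\score(j)\le\sigma/2$ with probability at least $1-\beta/2$.

There are $T$ tests. By Hoeffding's inequality, with probability at least $1-\beta/2$ all of them satisfy $L_i^\Gamma(P)\le L_i^\Gamma(\hat P)+\sigma/2$. On both events, for every $S$ of size $m$ there is an assignment with $\Gamma_j=S$ and $L_j^\Gamma(P)\le\sigma$. Integrating \eqref{eq:major} with $h=h(x)$ and $p=P(x)$ gives
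\[\TV(H_j,P)-\frac{c(\rho)}m\sum_{i\in S}\TV(H_i,P)\le L_j^\Gamma(P)\le\sigma.\qedhere\]
\end{proof}

\subsection{Overall correctness}

Suppose $\Pr_{H\sim Q}[\TV(H,P)\le r]\ge1-\beta_0$. Call an input \emph{good} if it is within $r$ of $P$, and \emph{bad} otherwise. In both parts we apply Lemma~\ref{lem:select} with failure probability $\beta/2$.

\paragraph{Part (a):} Take $k=\lceil32\eta^{-2}\ln(2/\beta)\rceil$. By Hoeffding's inequality, at least $\lceil\rho k\rceil$ inputs are good with probability at least $1-\beta/2$. The output is then within $c(\rho)r+\sigma$ of $P$, and $c(\rho)\le c(1-\beta_0)+\eta$. The bound on $s$ follows from $T\le k2^{k^2}$ and $\ln(2/\beta)\le k$.

\paragraph{Part (b):} Take $k=\lceil3\ln(2/\beta)/\beta_0\rceil$. By a Chernoff bound, with probability at least $1-\beta/2$ at most $2\beta_0k\le k/4$ inputs are bad. Every good input then has $R_j\le2r$, and so does every kept input. The ball of radius $R_j$ around $H_j$ contains a good input, so every kept input is within $3r$ of $P$. At most a $4\beta_0$ fraction of the kept inputs is bad. Hence
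\begin{equation}\label{eq:trim}
\frac1{\lceil k/2\rceil}\sum_{j\text{ kept}}\TV(H_j,P)\le(1+8\beta_0)r.
\end{equation}
Lemma~\ref{lem:select} with $\rho=1$ and $T=\lceil k/2\rceil$ finishes the proof. \qed

\section{Proof of Time Complexity of Algorithm~\ref{alg:amplify}}\label{sec:time}

\textsc{Trim-And-Select} needs the distances between its inputs and the integrals $\int A_j^\Gamma(h(x))\,dx$. The distance $\TV(H_i,H_j)$ is the mean of $(1-H_j/H_i)_+\in[0,1]$ under $H_i$. Let $\bar H$ be the uniform mixture of the kept hypotheses. Each integral is the mean of $A_j^\Gamma(h)/\bar H\in[-5k,5k]$ under $\bar H$. So $\mathrm{poly}(k,1/\sigma)$ samples from the hypotheses estimate all these quantities to within $\sigma$, with probability at least $1-\beta$.

The estimates do not use the $s$ samples, so privacy is unaffected. With estimated distances, the kept inputs are within $3r+2\sigma$ of $P$. With estimated integrals, each score moves by at most $\sigma$. Rescaling $\sigma$ and $\beta$ by constants restores the guarantee. Finally, the tests are evaluated at $s+\mathrm{poly}(k,1/\sigma)$ points, and each point takes at most $k$ linear programs. This completes the proof of Theorem~\ref{thm:amplify}. \qed

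\section{Computing the Tests}\label{sec:tests}

It remains to prove Lemma~\ref{lem:tests}. Fix $\rho\in[1/2,1]$ and an assignment $\Gamma$, and write $c=c(\rho)$ and $\pi=\pi^\Gamma$. Let $J\sim\pi$, and given $J$, let $I$ be uniform on $\Gamma_J$. By stationarity, $I\sim\pi$ as well. The main step is the following inequality.

\begin{lemma}[Decoupling]\label{lem:dec}
Let $h\in\mathbb R^k$. Let $p$ be a finitely supported real random variable that is conditionally independent of $I$ given $J$, and suppose that $\E[p\mid J]$ is constant. Then
\[\E|h_J-p|\le c\cdot\E|h_I-p|.\]
\end{lemma}

For $\rho=1$, this compares $h_J$ with an independent copy, and the constant is $\cs$. Section~\ref{sec:scalar} proves a scalar inequality, Section~\ref{sec:dec} deduces Lemma~\ref{lem:dec}, and Section~\ref{sec:dual} obtains the tests by duality.

\subsection{A scalar inequality}\label{sec:scalar}

Let $w=1/c$ and $q=(1-w)/2$. For $K,\lambda\in[0,1]$, define
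\[\phi(K)=\frac{K}{\min\{1,\ 1/\rho-K\}},\qquad\psi(K,\lambda)=\Bigl(K-\frac{q\,\phi(K)}\lambda\Bigr)_+.\]
We set $\phi(1)=\infty$ when $\rho=1$, and $\psi(K,0)=0$. Note that $0\le\psi(K,\lambda)\le K\le\phi(K)$, and that
\begin{equation}\label{eq:psi}
z\ge\psi(K,\lambda)\quad\Longrightarrow\quad\lambda(K-z)_+\le q\,\phi(K).
\end{equation}

\begin{lemma}\label{lem:scalar}
If $K+K'\le1$ and $\lambda+\lambda'\le1$, then $\psi(K,\lambda)+\psi(K',\lambda')\le2q$.
\end{lemma}

\begin{proof}
\emph{Case $\rho\ge2-\sqrt2$.} Let $a=\sqrt2-1$, so that $a^2=1-2a$, $\kappa=2a^2$ and $q=a^2/\rho$. For $x\in[0,1)$ and $t\in[0,1]$, the AM--GM inequality gives
\[x-\frac{t^2x}{1-x}=1+t^2-(1-x)-\frac{t^2}{1-x}\le(1-t)^2.\]
For $t>1$ the left side is at most $0$. Take $x=\rho K$ and $t=a/\sqrt\lambda$. Since $\phi(K)\ge x/(1-x)$, we obtain
\[\rho\,\psi(K,\lambda)\le\Psi(\lambda):=\bigl(1-a/\sqrt\lambda\bigr)_+^2,\]
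which also holds trivially if $\lambda=0$ or $x=1$. As $\Psi$ is nondecreasing, it suffices to show $\Psi(\lambda)+\Psi(1-\lambda)\le2a^2$.

If $\min\{\lambda,1-\lambda\}\le a^2$, the sum is at most $\Psi(1)=(1-a)^2=2a^2$. Otherwise put $y=(\lambda(1-\lambda))^{-1/2}$. Since $a^2(1-a^2)>1/8$, we have $2\le y\le2\sqrt2$, and therefore $|1-ay|\le1-2a$. Also,
\[\frac1{\sqrt\lambda}+\frac1{\sqrt{1-\lambda}}=\sqrt{y^2+2y}\ge y+2a,\]
because the squares of the two sides differ by $2a^2(y-2)$. It follows that
\[\Psi(\lambda)+\Psi(1-\lambda)\le2-2a(y+2a)+a^2y^2=(1-ay)^2+1-4a^2\le2-4a=2a^2.\]

\emph{Case $\rho\le2-\sqrt2$.} Let $g=1/\rho-1\in[1/\sqrt2,1]$, so that $q=g/(1+2g)>2/7$. If one of the two terms is zero, we may replace its first argument by $0$. By the Cauchy--Schwarz inequality, it then suffices to show
\begin{equation}\label{eq:mid}
K+K'\le q\Bigl(2+\bigl(\sqrt{\phi(K)}+\sqrt{\phi(K')}\bigr)^2\Bigr).
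\end{equation}
Assume $K\ge K'$. If $K\le3K'$, the square is at least $K+3K'\ge\frac32(K+K')$. The right side is then at least $\frac72q(K+K')\ge K+K'$.

If $K>3K'$, the square is at least $\phi(K)+4K'$, and $4q\ge1$. So it is enough to show $K\le q\bigl(2+K/(1+g-K)\bigr)$. After clearing the denominator, this reads
\[(1-K)\bigl(2q(1+g)-K\bigr)\ge0.\]
It holds because $2g^2\ge1$ implies $2q(1+g)\ge1$.
\end{proof}

\subsection{Proof of the decoupling inequality}\label{sec:dec}

\begin{proof}[Proof of Lemma~\ref{lem:dec}]
Shift $h$ and $p$ so that $\E[p\mid J]=0$. Define the overlap $o(x,y)=\min\{x_+,y_+\}+\min\{x_-,y_-\}$, so that $|x-y|=|x|+|y|-2o(x,y)$. Since $\E|h_I|=\E|h_J|$, the claim is equivalent to
\begin{equation}\label{eq:overlap}
\E\,o(h_I,p)-w\,\E\,o(h_J,p)\le q\bigl(\E|h_J|+\E|p|\bigr).
\end{equation}
Below, $j$ ranges over the support of $\pi$. Let $K_j(t)=\Pr[h_I>t\mid J=j]$.

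\paragraph{Flow across a threshold:} We claim that for every $t$,
\begin{equation}\label{eq:flow}
\sum_{j:\,h_j\le t}\pi_j\,\phi(K_j(t))\le\Pr[h_J>t].
\end{equation}
Let $\mu$ be the fraction of indices $i\in[k]$ with $h_i>t$. If $\mu=1$, the sum is empty. Otherwise put $\mu'=\min\{1,(1-\mu)/\rho\}>0$. Since $|\Gamma_j|\ge\rho k$, we have $K_j(t)\le\mu/\rho$ and $1-K_j(t)\le\mu'$. The first bound gives $\phi(K_j(t))\le K_j(t)/\mu'$. The second, together with stationarity, gives
\[\sum_{j:\,h_j\le t}\pi_jK_j(t)=\Pr[h_J\le t<h_I]=\Pr[h_I\le t<h_J]\le\mu'\Pr[h_J>t].\]
This proves \eqref{eq:flow}.

\paragraph{One side of the overlap:} Put $\lambda_j=\Pr[p>h_j\mid J=j]$ and
\[z_j=\max\Bigl\{K_j(0)-w,\ \sup_{0\le K\le K_j(0)}\psi(K,\lambda_j)\Bigr\}.\]
By conditional independence,
\begin{multline*}
\E\bigl[\min\{(h_I)_+,p_+\}-w\min\{(h_J)_+,p_+\}-z_Jp_+\bigr]\\
=\int_0^\infty\sum_j\pi_j\Pr[p>t\mid J=j]\,\bigl(K_j(t)-w\one[h_j>t]-z_j\bigr)\,dt.
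\end{multline*}
If $h_j>t$, the last factor is at most $K_j(0)-w-z_j\le0$. If $h_j\le t$, then $\Pr[p>t\mid J=j]\le\lambda_j$, and \eqref{eq:psi} bounds the $j$th term by $\pi_jq\,\phi(K_j(t))$. By \eqref{eq:flow}, the integral is at most $q\,\E(h_J)_+$.

\paragraph{Adding the two sides:} Apply the same argument to $-h$ and $-p$, and call the resulting quantities $K_j'$, $\lambda_j'$ and $z_j'$. Adding the two bounds gives
\begin{equation}\label{eq:sum}
\E\,o(h_I,p)-w\,\E\,o(h_J,p)\le q\,\E|h_J|+\E[z_Jp_++z_J'p_-].
\end{equation}
We have $K_j(0)+K_j'(0)\le1$ and $\lambda_j+\lambda_j'\le1$, as well as $z_j\le K_j(0)$ and $z_j'\le K_j'(0)$. If $z_j$ or $z_j'$ equals the first term of its maximum, then $z_j+z_j'\le1-w=2q$. Otherwise Lemma~\ref{lem:scalar} gives the same bound.

Finally, $\E[p\mid J]=0$ implies $\E[p_+\mid J]=\E[p_-\mid J]=\frac12\E[|p|\mid J]$. So the last term of \eqref{eq:sum} is at most $q\,\E|p|$. This proves \eqref{eq:overlap}.
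\end{proof}

\subsection{From the inequality to the tests}\label{sec:dual}

\begin{proof}[Proof of Lemma~\ref{lem:tests}]
Fix $h$, and let $D_j(p)$ be the left side of \eqref{eq:major}. Its concave envelope is $\hat D_j(t)=\sup\E D_j(p)$, where the supremum is over finitely supported $p$ with mean $t$. We have $D_j(t)=-(c-1)|t|+O(1)$, and by Jensen's inequality the same holds for $\hat D_j$.

In Lemma~\ref{lem:dec}, the law of $p$ given $J=j$ may be chosen separately for each $j$, subject to a common mean. Hence $\sum_j\pi_j\hat D_j(t)\le0$ for every $t$. This concave sum tends to $-\infty$ in both directions, so it has a maximizer $t_0$. By the sum rule for finite concave functions, there are supergradients $B_j$ of $\hat D_j$ at $t_0$ with $\sum_j\pi_jB_j=0$. The behavior of $\hat D_j$ at infinity forces $|B_j|\le c-1\le2$. With $A_j=\hat D_j(t_0)-B_jt_0$, inequality \eqref{eq:major} holds and $\sum_j\pi_jA_j\le0$.

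We now make a canonical choice. The function $D_j$ is piecewise linear, with breakpoints among $h_1,\dots,h_k$ and outer slopes $\pm(c-1)$. So when $|B_j|\le c-1$, inequality \eqref{eq:major} holds for all $p$ as soon as it holds at these $k$ points. Together with $|B_j|\le c-1$, $\sum_j\pi_jB_j=0$ and $\sum_j\pi_jA_j\le0$, this gives a feasible system of $O(k^2)$ linear constraints.

Take the lexicographically smallest feasible $B$, which $k$ linear programs find, and set $A_j=\max_i\bigl(D_j(h_i)-B_jh_i\bigr)$. This choice is semialgebraic in $h$, and hence Borel. Since $h\ge0$, it satisfies $|A_j|\le(2c-1)\max_ih_i\le5\max_ih_i$.
\end{proof}

\begin{thebibliography}{AACSSZ26}
\bibitem[AACS26]{AACS26} A.~Aamand, M.~Aliakbarpour, J.~Y.~Chen, and S.~Silwal. How fast can you find a good hypothesis? In \emph{COLT}, 2026. arXiv:2509.03734.
\bibitem[AACSSZ26]{AACSSZ26} A.~Aamand, M.~Aliakbarpour, J.~Y.~Chen, S.~Silwal, R.~Stevens, and L.-Y.~Zou. A good way to find good hypotheses. arXiv:2612.03066, 2026.
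\bibitem[AAK21]{AAK21} I.~Aden-Ali, H.~Ashtiani, and G.~Kamath. On the sample complexity of privately learning unbounded high-dimensional Gaussians. In \emph{ALT}, 2021.
\bibitem[ABS24]{ABS24} M.~Aliakbarpour, M.~Bun, and A.~Smith. Optimal hypothesis selection in (almost) linear time. In \emph{NeurIPS}, 2024.
\bibitem[ASSW25]{ASSW25} M.~Aliakbarpour, Z.~Shi, R.~Stevens, and V.~X.~Wang. Nearly-linear time private hypothesis selection with the optimal approximation factor. arXiv preprint, 2025.
\bibitem[BBKL23]{BBKL23} S.~Ben-David, A.~Bie, G.~Kamath, and T.~Lechner. Distribution learnability and robustness. In \emph{NeurIPS}, 2023.
\bibitem[BKM19]{BKM19} O.~Bousquet, D.~Kane, and S.~Moran. The optimal approximation factor in density estimation. In \emph{COLT}, 2019.
\bibitem[BKSW19]{BKSW19} M.~Bun, G.~Kamath, T.~Steinke, and Z.~S.~Wu. Private hypothesis selection. In \emph{NeurIPS}, 2019.
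\bibitem[DL01]{DL01} L.~Devroye and G.~Lugosi. \emph{Combinatorial Methods in Density Estimation}. Springer, 2001.
\bibitem[DMNS06]{DMNS06} C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith. Calibrating noise to sensitivity in private data analysis. In \emph{TCC}, 2006.
\bibitem[HS16]{HS16} D.~Hsu and S.~Sabato. Loss minimization and parameter estimation with heavy tails. \emph{Journal of Machine Learning Research}, 17, 2016.
\bibitem[KST26]{KST26} S.~Kale, A.~Shaeiri, and K.~Talwar. Statistically optimal and near linear time hypothesis selection. arXiv:2611.30003, 2026.
\bibitem[Min15]{Min15} S.~Minsker. Geometric median and robust estimation in Banach spaces. \emph{Bernoulli}, 21(4), 2015.
\bibitem[MT07]{MT07} F.~McSherry and K.~Talwar. Mechanism design via differential privacy. In \emph{FOCS}, 2007.
\bibitem[NY83]{NY83} A.~Nemirovsky and D.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
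\bibitem[Yat85]{Yat85} Y.~G.~Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \emph{Annals of Statistics}, 13(2), 1985.
\bibitem[Zou26]{Zou26} L.-Y.~Zou. Hypothesis selection via weighted medians. arXiv:2610.20375, 2026.
\end{thebibliography}

\end{document}
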